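# A Short Proof of the Convergence of Expected Sarsa

Claude

*Autonomous unpublished manuscript*

Abstract— **This paper gives a short, self-contained proof of the theorem of van Seijen, van Hasselt, Whiteson and Wiering that Expected Sarsa converges with probability one to the optimal action values. The proof rests on one scalar inequality, used once in expectation and once along each sample path. It needs no stochastic approximation theorem, no martingale convergence theorem, no maximal inequality and no auxiliary noise process. Learning rates and policies may depend on the entire history. The same proof covers Sarsa and Q-learning, and a short addition extends it from bounded rewards to rewards of bounded variance.**

## I. Introduction

In *reinforcement learning* [1], an agent learns how to act from the rewards that follow its actions. *Temporal-difference* methods keep a table of action values and, after each step, move one entry toward a target computed from the observed transition. The basic guarantee for such a method is that the table converges to the optimal values.

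Van Seijen et al. [2, Theorem 1] established this guarantee for *Expected Sarsa*. Their proof checks the conditions of a lemma of Singh et al. [3], which extends a theorem of Jaakkola et al. [4]. Most of the work therefore lies in those results.

Several proofs of results of this kind are known, mostly written for Q-learning. The classic ones [4], [5], [6] collect the noise in an auxiliary process, show that this process vanishes, and then confine the remaining error to a shrinking sequence of boxes. Evaluating the noise at the optimal values streamlines this comparison [7], [8]. Watkins and Dayan [9] instead construct an *action-replay process*. Regehr and Ayoub [10] give an elementary account of that approach, with the Robbins–Monro theorem as an external input. Other proofs use differential equations [11] or, as in the formalization [12], the Robbins–Siegmund theorem [13]. The most direct treatment we know, in the recent survey [14], applies the martingale convergence theorem to the noise and then estimates weighted tails of the noise series.

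In this paper, we show that the noise need not be separated from the error at all. We prove from first principles that the upper limit of a running average is at most the upper limit of the conditional means of its targets. For Expected Sarsa, this says that the limiting error $L$ satisfies $L\le\gamma L$, where $\gamma<1$ is the discount factor. The only probabilistic tools are the basic rules of conditional expectation and the fact that a nonnegative series with finite expectation converges with probability one (w.p.1).

## II. Background

We consider a *Markov decision process* $\langle S,A,T,R\rangle$, in which

- $S$ and $A$ are the sets of states and actions,
- $T(s,a,s')$ is the probability that action $a$ leads from $s$ to $s'$, and
- $R(s,a,s')$ is the mean reward of that transition.

As in the proof in [2], the discount factor satisfies $0\le\gamma<1$. For finite $S$ and $A$, the *optimal action-value function* $Q^*$ is the unique solution of the Bellman equation [15]

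$$Q^*(s,a)=\sum_{s'}T(s,a,s')\Big[R(s,a,s')+\gamma\max_{a'}Q^*(s',a')\Big]. \tag{1}$$

At time $t$ the agent takes action $a_t$ in state $s_t$ and observes $r_{t+1}$ and $s_{t+1}$. Let $P_t$ be the $\sigma$-field of the history just before this observation. Given $P_t$, the state $s_{t+1}$ has distribution $T(s_t,a_t,\cdot)$, and $r_{t+1}$ has mean $\sum_{s'}T(s_t,a_t,s')R(s_t,a_t,s')$. We write $x$ for a state-action pair and $\|\cdot\|$ for the maximum norm.

## III. Expected Sarsa

Starting from an arbitrary table $Q_0$, Expected Sarsa performs the update

$$Q_{t+1}(x)=(1-\alpha_t(x))\,Q_t(x)+\alpha_t(x)\big[r_{t+1}+\gamma V_t(s_{t+1})\big], \tag{2}$$

where $\alpha_t(x)=0$ for $x\ne(s_t,a_t)$ and

$$V_t(s)=\sum_a\pi_t(s,a)\,Q_t(s,a).$$

The learning rates $\alpha_t$ and the policy $\pi_t$ are $P_t$-measurable.

We measure how far the policy is from greedy by

$$g_t=\max_s\big|V_t(s)-\max_aQ_t(s,a)\big|.$$

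All we need from a policy that is *greedy in the limit* is that $g_t\to0$ on almost every path on which $Q_t$ stays bounded. This holds under the usual definition: if non-greedy actions have total probability at most $\epsilon_t\to0$ in every state, then $g_t\le2\epsilon_t\|Q_t\|$.

## IV. Convergence

In this section, we give the complete proof. We begin with a lemma about a single running average.

*Lemma 1:* Let $P_t$ be increasing $\sigma$-fields and let

$$y_{t+1}=(1-\alpha_t)\,y_t+\alpha_tF_t,$$

where $y_t$ and $\alpha_t$ are $P_t$-measurable and $F_t$ is $P_{t+1}$-measurable. Assume that, w.p.1,

1) $\alpha_t\in[0,1]$, $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$,
2) $|y_0|\le K$ and $|F_t|\le K$ for all $t$, where $K$ is a constant.

Then, with $m_t=E\{F_t|P_t\}$,

$$\limsup_t y_t\le\limsup_t m_t\quad\text{w.p.1.}$$

*Proof:* It suffices to show, for each rational $c$, that $\limsup y_t\le c$ on almost every path with $\limsup m_t<c$. Subtracting $c$ from $y_t$ and $F_t$ and enlarging $K$, we may take $c=0$.

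Let $d_t=\max(y_t,0)$. Since $y_{t+1}\le d_t+\alpha_tF_t$, we have $d_{t+1}\le|d_t+\alpha_tF_t|$, and so

$$d_{t+1}^2\le d_t^2+2\alpha_td_tF_t+K^2\alpha_t^2. \tag{3}$$

We first use (3) in expectation. Fix an integer $n\ge1$. For $t\ge n$, let $I_t$ be the indicator of the event

$$m_n,\dots,m_t\le-1/n\quad\text{and}\quad\alpha_n^2+\dots+\alpha_t^2\le n.$$

Then $I_t$ is $P_t$-measurable, $I_{t+1}\le I_t$ and $\sum_{t\ge n}I_t\alpha_t^2\le n$. Multiplying (3) by $I_t$ and taking expectations gives

$$E\{I_{t+1}d_{t+1}^2\}\le E\{I_td_t^2\}-\frac2n\,E\{I_t\alpha_td_t\}+K^2E\{I_t\alpha_t^2\}.$$

This telescopes to

$$\frac2n\,E\Big\{\sum_{t\ge n}I_t\alpha_td_t\Big\}\le E\{d_n^2\}+K^2n<\infty. \tag{4}$$

Thus, w.p.1, the series in (4) converges for every $n$. Almost every path with $\limsup m_t<0$ has an $n$ for which all the $I_t$ equal 1. On almost every such path, therefore, $\sum_t\alpha_td_t<\infty$.

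We now use (3) along one of these paths. It gives $d_{t+1}^2\le d_t^2+b_t$, where $b_t=2K\alpha_td_t+K^2\alpha_t^2$ is summable. The nonnegative sequence $d_t^2+\sum_{k\ge t}b_k$ is then nonincreasing, so $d_t$ converges. Its limit is zero, because $\sum_t\alpha_td_t<\infty$ while $\sum_t\alpha_t=\infty$. Hence $\limsup y_t\le0$. ∎

Each entry of the error $\Delta_t=Q_t-Q^*$ is a running average of this form, so we can apply the lemma to it directly.

*Theorem 1 (van Seijen et al. [2]):* The iterates (2) converge to $Q^*$ w.p.1 under the following assumptions:

1) $S$ and $A$ are finite,
2) for every pair $x$, $\alpha_t(x)\in[0,1]$, $\sum_t\alpha_t(x)=\infty$ and $\sum_t\alpha_t(x)^2<\infty$ w.p.1,
3) the policy is greedy in the limit with infinite exploration,
4) the rewards satisfy $|r_{t+1}|\le r_{\max}$ for a constant $r_{\max}$.

*Proof:* Let $B=\max(\|Q_0\|,\,r_{\max}/(1-\gamma))$. If $\|Q_t\|\le B$, the target in (2) has absolute value at most $r_{\max}+\gamma B\le B$. By induction, $\|Q_t\|\le B$ for all $t$. Hence $L=\limsup_t\|\Delta_t\|$ is finite and $g_t\to0$ w.p.1.

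For every pair $x$, (2) gives $\Delta_{t+1}(x)=(1-\alpha_t(x))\Delta_t(x)+\alpha_t(x)F_t$, where

$$F_t=r_{t+1}+\gamma V_t(s_{t+1})-Q^*(s_t,a_t)$$

satisfies $|F_t|\le B+\|Q^*\|$. By (1),

$$\begin{aligned}\big|E\{F_t|P_t\}\big|&=\gamma\,\Big|\sum_{s'}T(s_t,a_t,s')\big[V_t(s')-\max_aQ^*(s',a)\big]\Big|\\&\le\gamma\,(g_t+\|\Delta_t\|).\end{aligned} \tag{5}$$

Lemma 1, applied to $\Delta_t(x)$ and to $-\Delta_t(x)$, yields $\limsup_t|\Delta_t(x)|\le\gamma L$ w.p.1. Taking the maximum over the finitely many pairs gives $L\le\gamma L$, so $L=0$. ∎

## V. Rewards of Bounded Variance

Section IV completes the proof for bounded rewards. The fourth assumption in [2] is phrased in terms of the reward function, and might also be read as allowing unbounded reward noise of bounded variance. In this section, we cover that reading as well.

*Lemma 2:* Lemma 1 remains true if the bound on $|F_t|$ is replaced by the assumption that each $F_t$ is square integrable and $\sup_tE\{F_t^2|P_t\}<\infty$ w.p.1.

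*Proof:* The new assumption is preserved when a constant is subtracted from $F_t$, and it makes each $d_t$ square integrable. Inequality (3) holds with $F_t^2$ in place of $K^2$. Add to the event defining $I_t$ the requirement that $E\{F_k^2|P_k\}\le n$ for $n\le k\le t$. Then (4) holds with $n$ in place of $K^2$. Since $E\{|F_t|\mid P_t\}\le\sqrt n$ when $I_t=1$, the terms $b_t=2\alpha_td_t|F_t|+\alpha_t^2F_t^2$ satisfy

$$E\Big\{\sum_{t\ge n}I_tb_t\Big\}\le2\sqrt n\,E\Big\{\sum_{t\ge n}I_t\alpha_td_t\Big\}+n^2<\infty.$$

Almost every path with $\limsup m_t<0$ still has an $n$ for which all the $I_t$ equal 1. So both $\sum_t\alpha_td_t$ and $\sum_tb_t$ converge on almost every such path. As $d_{t+1}^2\le d_t^2+b_t$, the proof ends as before. ∎

*Theorem 2:* Theorem 1 remains true if its fourth assumption is replaced by $E\{r_{t+1}^2|P_t\}\le C$ for a constant $C$.

*Proof:* Let $W_0=0$ and $W_{t+1}(x)=(1-\alpha_t(x))W_t(x)+\alpha_t(x)r_{t+1}$. Lemma 2, applied to $\pm W_t(x)$, shows that $w=\sup_t\|W_t\|$ is finite w.p.1. The difference $D_t=Q_t-W_t$ satisfies

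$$D_{t+1}(x)=(1-\alpha_t(x))D_t(x)+\alpha_t(x)\,\gamma V_t(s_{t+1}),$$

and $|V_t(s_{t+1})|\le\|D_t\|+w$. By induction, $\|D_t\|\le\max(\|Q_0\|,\,\gamma w/(1-\gamma))$. So, w.p.1, $Q_t$ stays bounded, $L$ is finite and $g_t\to0$.

The bounds $|F_t|\le|r_{t+1}|+\|Q_t\|+\|Q^*\|$ and $\|Q_{t+1}\|\le\|Q_t\|+|r_{t+1}|$ now show that the $F_t$ of Theorem 1 satisfy the assumption of Lemma 2. That lemma and (5) again give $L\le\gamma L$. ∎

## VI. Discussion

### A. *Comparison with Earlier Proofs*

A proof that separates noise from error has three tasks. It constructs a noise process, controls that process with an almost sure convergence theorem, and transfers the result back to the error by unrolling a recursion or by an induction over time intervals. Section IV performs none of these tasks.

The saving comes from measuring $y_t$ against a level $c$ *strictly above* the limiting conditional means. If an average of zero-mean noise is measured against zero, telescoping its square gives only $\sum_t\alpha_ty_t^2<\infty$. The increments of $y_t^2$ have the larger order $\alpha_t|y_t|$, and martingale convergence is normally invoked to exploit their cancellation. With a strict gap, the expected decrease of $d_t^2$ and its largest possible increase have the same order, $\alpha_td_t$, up to summable terms. No cancellation is needed.

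Several ingredients are borrowed:

- The statement of Lemma 1 also follows from standard averaging results [5], [6]. The bound on $Q_t$ and the closing step $L\le\gamma L$ are familiar.
- Expanding a square, stopping and telescoping is standard in the setting of Robbins and Siegmund [13].
- Potentials that are flat below a threshold appear in Bottou's confinement argument [16]. Liu et al. [17] study convergence to a set under a drift condition.
- Alber et al. [18] deduce convergence of a deterministic sequence from a finite weighted sum and small increments.
- Sharifnassab and Sutton [19, Corollary 1] treat noise-free temporal-difference updates by telescoping, summing the increments and identifying the limit.

Our contribution is to combine these ideas with the strict gap, so that inequality (3) alone handles both the noise and the forgetting of old errors. We do not reprove the general results of [3], [4], [5], which also establish boundedness under arbitrary noise whose variance grows quadratically with the iterates. Expected Sarsa does not require this.

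### B. *Other Methods and Settings*

The proof uses the target only through its size and its conditional mean. It therefore covers Sarsa with $a_{t+1}$ drawn from $\pi_t(s_{t+1},\cdot)$, whose target has the same bound and the same conditional mean. It also covers Q-learning, where $V_t(s)=\max_aQ_t(s,a)$ and $g_t=0$.

We never use the fact that the next update starts from the observed successor state. Episodic tasks are thus included, with terminal entries fixed at zero and exempt from the second assumption. A random initial table is handled by conditioning on the events $\{\|Q_0\|\le n\}\in P_0$.

### C. *The Assumptions*

We made explicit three conventions on which the proof in [2] also relies. None can be dropped.

1) *Discounting.* With $\gamma=1$, one state, one action and zero rewards, $Q_t=Q_0$ forever, although the true value is zero.

2) *Learning rates summed per pair.* A pair whose learning rates are all zero keeps its initial value, however often it is visited.

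3) *A bound on more than the mean reward.* Take one state, one action, $\gamma=0$ and $\alpha_t=(t+1)^{-2/3}$. Let the rewards be independent and symmetric, with $\Pr(|r|>u)=u^{-3/2}$ for $u\ge1$, so that $Q^*=0$. The independent events $\{\alpha_t|r_{t+1}|>1\}$ have probabilities $1/(t+1)$, so infinitely many occur w.p.1. Since $\alpha_tr_{t+1}=Q_{t+1}-(1-\alpha_t)Q_t$, the iterates do not tend to zero.

## VII. Conclusion

We proved the convergence theorem for Expected Sarsa from the Bellman equation and elementary properties of expectation. One inequality shows that a running average cannot asymptotically exceed the conditional means of its targets, and discounting then forces the limiting error to be zero. The argument also applies to Sarsa and Q-learning and extends to rewards of bounded variance.

## References

[1] R. S. Sutton and A. G. Barto, *Reinforcement Learning: An Introduction*. MIT Press, 1998.

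[2] H. van Seijen, H. van Hasselt, S. Whiteson, and M. Wiering, "A theoretical and empirical analysis of Expected Sarsa," in *IEEE Symposium on Adaptive Dynamic Programming and Reinforcement Learning*, 2009, pp. 177–184.

[3] S. Singh, T. Jaakkola, M. L. Littman, and C. Szepesvári, "Convergence results for single-step on-policy reinforcement-learning algorithms," *Machine Learning*, vol. 38, no. 3, pp. 287–308, 2000.

[4] T. Jaakkola, M. I. Jordan, and S. P. Singh, "On the convergence of stochastic iterative dynamic programming algorithms," *Neural Computation*, vol. 6, no. 6, pp. 1185–1201, 1994.

[5] J. N. Tsitsiklis, "Asynchronous stochastic approximation and Q-learning," *Machine Learning*, vol. 16, pp. 185–202, 1994.

[6] D. P. Bertsekas and J. N. Tsitsiklis, *Neuro-Dynamic Programming*. Athena Scientific, 1996.

[7] C. Szepesvári and M. L. Littman, "A unified analysis of value-function-based reinforcement-learning algorithms," *Neural Computation*, vol. 11, no. 8, 1999.

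[8] M. J. Wainwright, "Stochastic approximation with cone-contractive operators: Sharper $\ell_\infty$-bounds for Q-learning," arXiv:1905.06265, 2019.

[9] C. Watkins and P. Dayan, "Q-learning," *Machine Learning*, vol. 8, pp. 279–292, 1992.

[10] M. T. Regehr and A. Ayoub, "An elementary proof that Q-learning converges almost surely," arXiv:2108.02827, 2021.

[11] V. S. Borkar and S. P. Meyn, "The O.D.E. method for convergence of stochastic approximation and reinforcement learning," *SIAM Journal on Control and Optimization*, vol. 38, no. 2, pp. 447–469, 2000.

[12] S. Zhang, "Towards formalizing reinforcement learning theory: A Robbins-Siegmund approach," arXiv:2511.03618, 2025.

[13] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*. Academic Press, 1971, pp. 233–257.

[14] D. Belomestny, A. Gasnikov, E. Gladin, A. Naumov, A. Rubtsov, Y. Sapronov, D. Tiapkin, and N. Yudin, "Mathematical methods of reinforcement learning," arXiv:2607.06935, 2026.

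[15] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

[16] L. Bottou, "Online learning and stochastic approximations," in *On-Line Learning in Neural Networks*. Cambridge University Press, 1998.

[17] X. Liu, Z. Xie, and S. Zhang, "Extensions of Robbins-Siegmund theorem with applications in reinforcement learning," arXiv:2509.26442, 2025.

[18] Ya. I. Alber, A. N. Iusem, and M. V. Solodov, "On the projected subgradient method for nonsmooth convex optimization in a Hilbert space," *Mathematical Programming*, vol. 81, pp. 23–35, 1998.

[19] A. Sharifnassab and R. S. Sutton, "Tabular TD descends the absolute Bellman error," arXiv:2612.31756, 2026.
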